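# Deterministic Subspace Choice Costs a Logarithm in Prototypical Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Prototypical Low-Rank Adaptation updates an $m\times n$ weight matrix by projecting the gradient onto a rank-$r$ subspace, which must be chosen without seeing the gradient. A recent work replaced the random subspace by a deterministic design, an Equiangular Tight Frame. For $L$-smooth losses with initial gap $\Delta$ and gradients of effective sparsity $s\lesssim\sqrt r$, it bounded the squared gradient norm over $T$ rounds by $O(\frac nr\frac{L\Delta}{T})$.

In this paper, we determine the best worst-case rate of any deterministic choice, for every $s$. Up to absolute constants it is
$$L\Delta\cdot\min\Big\{1,\ \frac{n}{rT}\log\Big(2+\frac sr\Big)\Big\},$$
whereas fresh Gaussian subspaces need no logarithm. We assume that $m\ge n$, that $n$ is even and divisible by $r$, and that sparsity is averaged over rows. The subspaces may depend arbitrarily on past observations. The learning rates are at most $1/L$, and are either predetermined or continuous in the observed losses and projected gradient norms. Without sparsity ($s=n$), the cap on learning rates can be dropped. We also find the optimal rate for each constant learning rate up to $1/L$, and the optimal halving time under the PL-condition.

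## 1. Introduction

Low-Rank Adaptation (LoRA) (Hu et al., 2022) fine-tunes a pre-trained matrix $W_0\in\mathbb R^{m\times n}$ through
$$W=W_0+\tfrac{\alpha}{r}BA,\qquad B\in\mathbb R^{m\times r},\ A\in\mathbb R^{r\times n}.\tag{1}$$
Training $B$ needs only the sketch $\nabla f(W)A^\top$. The matrix $A$ therefore decides which part of the gradient is used, and it is selected while the gradient is unavailable.

The paper *Towards Understanding the Dynamics of Low-Rank Adaptation* (2026), cited below as [ETF], asks how to make this selection. It studies the iteration $W_{t+1}=W_t-\frac1L\nabla f(W_t)P_{A_t}$, called Prototypical Low-Rank Adaptation, where $P_A$ projects onto the row space of $A$. It recommends an Equiangular Tight Frame (ETF) in place of a Gaussian matrix, and obtains the rate $O(\frac nr\frac{L\Delta}T)$.

That guarantee requires the rows of the gradient to have effective sparsity $s$ below about $\sqrt r$. It also requires a real ETF, which for $r\ge2$ can exist only if $n\le r(r+1)/2$ (Lemmens & Seidel, 1973). The underlying question remains: *can some deterministic design, possibly changing in every round and learning from past sketches, do as well as random subspaces?*

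We answer this question for $m\ge n$ with $n$ even and divisible by $r$. Write $N=n/r$ and $\Lambda=\log(2+s/r)$, where $s$ is the row-averaged sparsity of Assumption 3.2. Unless stated otherwise, learning rates are at most $1/L$ and continuous in the sense of Definition 3.3. Our results are as follows.

- Cycling through one fixed orthonormal basis achieves $O(N\Lambda L\Delta/T)$ (Theorem 3.5). The rate of [ETF] thus extends to $s=O(r)$, with no ETF needed.
- No deterministic rule does better once $T\ge N\Lambda$ (Theorem 3.6). Deterministic rules match Gaussian subspaces exactly when $s=O(r)$. Without sparsity they lose a factor $\Theta(\log(2N))$, even with arbitrarily long steps.
- At the learning rate $1/L$ used in [ETF], the unavoidable loss is $\Theta(\Lambda^2)$ (Corollary 3.7).
- Under the PL-condition with $L/\mu$ above an absolute constant, the best deterministic rule needs $\Theta(N\Lambda L/\mu)$ rounds to halve the optimality gap (Theorem 3.9).

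## 2. Related Works

Hao et al. (2024) interpreted LoRA as gradient compression. Convergence with fresh random subspaces was analyzed by Kozak et al. (2021), Malinovsky et al. (2024) and He et al. (2025). GaLore (Zhao et al., 2024) selects the subspace from an SVD of the full gradient. Jin et al. (2026) give an overview of these methods.

The best studied deterministic rule is cyclic block coordinate descent. The classical analysis for general smooth losses loses a polynomial factor in the number of blocks (Beck & Tetruashvili, 2013). For quadratics, Oswald (1994) and Sun & Hong (2015) obtained logarithmic factors from the norm of triangular truncation (Kwapień & Pełczyński, 1970), and Oswald showed that such a factor is necessary. Sun & Ye (2021) separated cyclic from randomized coordinate descent under coordinate-wise step sizes. These lower bounds concern a fixed order in a fixed basis.

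Peng et al. (2026) study the cost of determinism in a different model, zeroth-order optimization under low curvature trace. Constructing hard losses by interpolating a prescribed trajectory follows Drori & Shamir (2020).

## 3. Our Work

Throughout, $m\ge n$, $n$ is even, $r$ divides $n$, and $1\le s\le n$. The norm $\|\cdot\|$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

### 3.1. Update Dynamics and Deterministic Rules

**Assumption 3.1 ($L$-smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f^\star=\inf f$ is finite.

For a matrix $G$ with rows $g_k$, let $\|G\|_{1,2}=(\sum_k\|g_k\|_1^2)^{1/2}$.

**Assumption 3.2 (effective sparsity).** For all $W$, $\|\nabla f(W)\|_{1,2}\le\sqrt s\,\|\nabla f(W)\|$.

[ETF] assumes $\|g_k\|_1\le\sqrt s\|g_k\|_2$ for each row. This implies Assumption 3.2, which is the form used in its proof (Eq. (53) there). Our upper bounds hold under either version. Our lower bounds refer to Assumption 3.2. For $s=n$ both versions are vacuous.

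**Algorithm 1 (Prototypical Low-Rank Adaptation).** For $t=0,\dots,T-1$:

1. Choose $A_t\in\mathbb R^{r\times n}$ of rank $r$, and set $P_t=A_t^\top(A_tA_t^\top)^{-1}A_t$.
2. Observe $f(W_t)$ and the sketch $\nabla f(W_t)P_t$.
3. Choose $\eta_t\ge0$ and set $W_{t+1}=W_t-\eta_t\nabla f(W_t)P_t$.

If $m=n$, any round may use the other branch of the algorithm in [ETF], with $P_t\nabla f(W_t)$ in place of $\nabla f(W_t)P_t$.

**Definition 3.3 (deterministic rule).** A deterministic rule chooses $A_t$ and the branch as arbitrary functions of the past observations. It chooses $\eta_t$ as a continuous function of the losses and sketch norms observed up to and including round $t$. These functions may depend on $t$ and on all problem parameters.

This includes every sequence of ETFs, every pseudorandom sequence with a fixed seed, and subspaces learned from earlier sketches. Each may be combined with any predetermined learning-rate schedule.

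The *risk* of a rule is
$$\mathcal R=\sup_f\ \min_{0\le t<T}\|\nabla f(W_t)\|^2,$$
where $f$ ranges over losses satisfying Assumptions 3.1 and 3.2 and $f(W_0)-f^\star\le\Delta$. For a randomized rule, the minimum is replaced by its expectation.

### 3.2. The Optimal Deterministic Rate

We first record the baseline. Its upper bound is known (Kozak et al., 2021).

**Proposition 3.4.** Independent Gaussian matrices $A_t$ with $\eta_t=1/L$ give $\mathcal R\le2NL\Delta/T$. If $\eta_t\le1/L$, every choice of subspaces, even one that sees the full gradient, has $\mathcal R\ge cL\Delta\min\{1,N/T\}$.

**Theorem 3.5.** There is an orthonormal basis of $\mathbb R^n$, depending only on $n$, with the following property. Let $P_t$ cycle through its $N$ consecutive blocks of $r$ vectors, and let $\eta_t=\eta\in(0,1/L]$. Under Assumptions 3.1 and 3.2, if $N$ divides $T$, then
$$\frac1T\sum_{t<T}\|\nabla f(W_t)\|^2\le C\,\frac{N(1+L\eta\Lambda)^2}{\eta T}\,\big(f(W_0)-f^\star\big).\tag{2}$$
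For $s=n$, every orthonormal basis has this property.

The proof is in Appendix A.1, where the basis is obtained by a probabilistic argument. Our main theorem shows that no other design improves on (2).

**Theorem 3.6.** Every deterministic rule satisfies the following bounds.

- **(a)** If its learning rates are at most $1/L$, then $\mathcal R\ge cL\Delta\min\{1,N\Lambda/T\}$.
- **(b)** If $\eta_t=\eta\in(0,1/L]$ is constant, then $\mathcal R\ge cL\Delta\min\{1,\frac NT(\frac1{L\eta}+L\eta\Lambda^2)\}$.
- **(c)** If $s=n$, the bound in (a) holds without the cap on learning rates.

The proof is in Appendices A.2–A.4. The hard gradient stays close to a fixed matrix. At each of about $\Lambda$ time scales, we perturb it with amplitude about $1/\Lambda$ on the subspaces used in the current time window. On the current subspace these perturbations add up and turn the update sideways. Their contributions to the smoothness constant form a geometric series.

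Each resulting sketch is described by one vector in the plane. These vectors can be fixed before the subspaces are known, which handles adaptive rules. A fixed-point argument fits them to arbitrary learning rates.

**Corollary 3.7.** Over deterministic rules with learning rates at most $1/L$,
$$\inf\mathcal R\asymp L\Delta\min\{1,N\Lambda/T\}.$$
Over deterministic rules with a given constant learning rate $\eta\in(0,1/L]$,
$$\inf\mathcal R\asymp L\Delta\min\Big\{1,\frac NT\Big(\frac1{L\eta}+L\eta\Lambda^2\Big)\Big\}.$$

*Proof.* The lower bounds are Theorem 3.6. Smoothness always gives $\|\nabla f(W_0)\|^2\le2L\Delta$. For $T\ge N$, apply (2) to the first $N\lfloor T/N\rfloor$ rounds, taking $\eta=1/(L\Lambda)$ for the first claim. ∎

**Remark.** The lower bounds use only that $P_t$ is positive semidefinite, with rank at most $r$ and trace $r$. They therefore also cover the unpreconditioned update $\nabla f(W_t)A_t^\top A_t$ with $\|A_t\|^2=r$ and sketch $\nabla f(W_t)A_t^\top$.

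### 3.3. Convergence under the PL-Condition

**Assumption 3.8 (PL-condition).** For all $W$, $\|\nabla f(W)\|^2\ge2\mu(f(W)-f^\star)$.

**Theorem 3.9.** Consider losses satisfying Assumptions 3.1, 3.2 and 3.8.

- **(a)** The rule of Theorem 3.5 with $\eta=1/(L\Lambda)$ multiplies $f-f^\star$ by at most $1-c\mu/(L\Lambda)$ in each cycle of $N$ rounds.
- **(b)** Let $L/\mu\ge C$. For every deterministic rule with learning rates at most $1/L$, some such loss has
$$f(W_t)-f^\star\ge\tfrac12\big(f(W_0)-f^\star\big)>0\qquad\text{for all }t\le cN\Lambda L/\mu.$$

Part (a) is proved in Appendix A.1 and part (b) in Appendix A.4.

## 4. Discussion with Related Works

[ETF] compares subspaces by the energy they retain from a worst-case gradient in one round. Our results compare entire rules by their convergence. In this comparison no deterministic design beats fresh Gaussian subspaces by more than a constant. When $s/r\to\infty$, every deterministic design is worse by an unbounded factor.

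The upper bound uses the dyadic decomposition of Rademacher and Menshov (see Kashin & Saakyan, 1989). Sparsity removes all but $O(\Lambda)$ of its scales. The closest lower bound is Oswald's, which treats one cyclic order. To our knowledge, Theorem 3.6 is the first to give a logarithmic separation against arbitrary subspaces, which may overlap, repeat and adapt.

The results concern Algorithm 1 with exact sketches and possibly nonconvex losses. They do not cover momentum, AdamW or discontinuous line searches. A method that stores a full gradient over $N$ rounds and then applies it avoids the logarithm, but needs an $m\times n$ buffer.

## 5. Conclusion

In the setting of Section 3, we determined the optimal deterministic rate of Prototypical Low-Rank Adaptation. Choosing subspaces with neither the gradient nor randomness costs a factor $\Theta(\log(2+s/r))$. Cycling through one fixed basis with a suitably reduced learning rate is optimal.

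## A. Theoretical Results

### A.1. Proofs of the Upper Bounds

Write $G_t=\nabla f(W_t)$. For $\eta\le1/L$, smoothness gives
$$f(W_{t+1})\le f(W_t)-\tfrac\eta2\|G_tP_t\|^2.\tag{3}$$
A fresh Gaussian $A_t$ has $\mathbb EP_t=I_n/N$. Summing (3) proves the upper bound in Proposition 3.4.

Let $\alpha(x)=\sqrt{x\log(e/x)}$, which is increasing on $(0,1]$.

**Lemma A.1.** There is an orthogonal matrix $U$ such that, for all $1\le q\le n$, every projection $\Pi$ onto at most $q$ of its columns satisfies
$$\|G\Pi\|\le9\alpha(q/n)\big(\|G\|+\|G\|_{1,2}/\sqrt q\big)\quad\text{for all }G.$$

*Proof.* Take $U$ Haar distributed. For unit vectors $x,y$, we have $\mathbb P(|x^\top Uy|>\tau)\le2e^{-n\tau^2/2}$. There are at most $(en/q)^{2q}$ submatrices of size $q\times q$. The operator norm of each is at most twice the maximum of its bilinear form over two $1/4$-nets of size at most $9^q$.

With $\tau=\sqrt{20}\,\alpha(q/n)$, the union bound gives total failure probability at most $\sum_q2e^{-3q}<1$. Hence for some $U$, every $q\times q$ submatrix has operator norm at most $9\alpha(q/n)$.

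Split a row $g$ into groups of $q$ coordinates in decreasing order of magnitude. The Euclidean norms of the groups sum to at most $\|g\|_2+\|g\|_1/\sqrt q$. Apply the submatrix bound to each group, and combine the rows by Minkowski's inequality. ∎

**Proof of Theorems 3.5 and 3.9(a).** Use the columns of $U$, and consider one cycle $t=0,\dots,N-1$. Put
$$S=\sum_t\|G_tP_t\|^2,\qquad\omega=L\eta\sqrt S,\qquad M=\max_t\|G_t\|.$$
The steps of a cycle are mutually orthogonal. Hence, for $t<t'$,
$$\|G_{t'}-G_t\|^2\le L^2\eta^2\sum_{t\le u<t'}\|G_uP_u\|^2.\tag{4}$$
In particular, $M\le\|G_0\|+\omega$.

For each $j\ge0$ and each multiple $l\ge0$ of $2^{j+1}$ with $l+2^j<N$, define
$$\Gamma_{j,l}=G_{l+2^j}-G_l,\qquad\Pi_{j,l}=\sum_{l+2^j\le t<\min\{l+2^{j+1},N\}}P_t.$$
Let $X_j=\sum_l\Gamma_{j,l}\Pi_{j,l}$. Telescoping $G_t-G_0$ along the binary digits of $t$ gives
$$G_0=\sum_tG_tP_t-\sum_jX_j.\tag{5}$$
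By (4),
$$\|X_j\|^2=\sum_l\|\Gamma_{j,l}\Pi_{j,l}\|^2\le\sum_l\|\Gamma_{j,l}\|^2\le\omega^2.\tag{6}$$

We improve (6) for $j=j_0+i$ with $i\ge0$, where $j_0$ is chosen below. There are at most $N2^{-j}$ values of $l$, and $\|\Gamma_{j,l}\|_{1,2}\le2\sqrt sM$. Apply Lemma A.1 with $q_j=\max\{r2^j,\lceil n2^{-i}\rceil\}$. Since $\log(en/q_j)\le1+i$,
$$\|X_j\|\le9\alpha(q_j/n)\,\omega+18M\sqrt{\frac{(1+i)s}{r2^j}}.$$
We have $\alpha(q_j/n)\le\alpha(r2^j/n)+\alpha(\min\{1,2^{1-i}\})$. Both terms have bounded sums over the $j\ge j_0$ with $2^j<N$. Therefore
$$\sum_{j\ge j_0}\|X_j\|\le C\omega+CM\sqrt{s/(r2^{j_0})}.$$

Choose $j_0\le C\Lambda$ so that the last term is at most $M/2$, and use (6) for $j<j_0$. Then (5) yields
$$M\le C(1+L\eta\Lambda)\sqrt S.\tag{7}$$
For $s=n$, (5) and (6) give (7) in any basis, since there are only $O(\Lambda)$ values of $j$.

By (3), the cycle lowers the loss by at least $\eta S/2$. Summing (7) over cycles proves (2). Combining (7) with $M^2\ge2\mu(f(W_0)-f^\star)$ proves Theorem 3.9(a). ∎

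### A.2. Planar Systems

Fix an integer $J\ge1$ and $v\in(0,1]$. A *window* is an integer interval $I=[l,l+2^j]$ with $1\le j\le J$ and $l\in2^{j-1}\mathbb Z$. Its length is $|I|=2^j$. Its *steps* are the $u\in\{0,\dots,T-1\}$ with $u,u+1\in I$. Each time lies in at most three windows of each length.

A *planar system* consists of rates $\eta_t\ge0$, a vector $z_*\in\mathbb R^2$, and maps $\varepsilon_I:\{0,\dots,T\}\to\mathbb R^2$ that vanish outside $I$. Define
$$z_t=z_*+\sum_I\varepsilon_I(t),\qquad\zeta_t=\eta_tz_t,\qquad V(t,t')=\sum_{\min(t,t')\le u<\max(t,t')}|\zeta_u|.$$
We require that $z_t\in[0,\infty)^2$ and that, for every $I$:

- **(P1)** $|\varepsilon_I(t)-\varepsilon_I(t')|\le10V(t,t')/|I|$ for all $t,t'\in I\cap[0,T]$.
- **(P2)** $|\varepsilon_I(t)|\le10v$ for all $t$. Moreover, $|\varepsilon_I(t)|\le10V(t,e)^2/(v|I|^2)$ for each endpoint $e\in[0,T]$ of $I$.
- **(P3)** $\sum_{t<T}\langle\varepsilon_I(t),\zeta_t\rangle=0$.

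The *trivial system* has $z_*=(1,0)$ and all $\varepsilon_I=0$. The next lemma provides a system with little total descent, whatever the learning rates are.

**Lemma A.2.** Let $J\ge3$, $v=3/J$ and $2^J\mid T$. Let each $\eta_t$ be a continuous nonnegative function of $(z_0,\dots,z_{T-1})$. Then there is a planar system with these rates, $z_*=(1,0)$ and $z_t\in[0,1]\times[0,3]$, with the following property. For each block $B=[k2^J,(k+1)2^J]\subset[0,T]$, summing over its steps,
$$\sum_t\langle z_*,\zeta_t\rangle=\sum_t\eta_t|z_t|^2\le6v|B|+\tfrac12\sum_t\eta_t^2|z_t|^2.\tag{8}$$

*Proof.* We use only dyadic windows, namely those in $[0,T]$ with $l\in2^j\mathbb Z$.

*The fixed point.* The unknowns are $z_t=(a_t,b_t)\in[0,1]\times[0,3]$ for $t<T$, and $\theta_I\in[0,1]$. Put $p_t=\eta_ta_t$, $w_t=\eta_tb_t$ and $p[t,t')=\sum_{t\le u<t'}p_u$. For $t\in I=[l,l']$, define
$$\chi_I(t)=v\min\Big\{1,\frac{p[l,t)}{v|I|},\frac{p[t,l')}{v|I|}\Big\}^2,$$
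and let $\chi_I=0$ outside $I$. Write $\langle\chi_I,p\rangle=\sum_t\chi_I(t)p_t$, and similarly for $w$. Consider the map
$$a_t\mapsto\Big(1-\sum_I\theta_I\chi_I(t)\Big)_+,\qquad b_t\mapsto\sum_I(1-\theta_I)\chi_I(t),$$
$$\theta_I\mapsto\operatorname{clip}_{[0,1]}\big(\theta_I+(1-\theta_I)\langle\chi_I,w\rangle-\theta_I\langle\chi_I,p\rangle\big).$$
It is continuous, and it preserves the box because $\sum_I\chi_I(t)\le Jv=3$. By Brouwer's theorem it has a fixed point.

The increment inside the clip is nonnegative at $\theta_I=0$ and nonpositive at $\theta_I=1$. It therefore vanishes at every fixed point:
$$\theta_I\langle\chi_I,p\rangle=(1-\theta_I)\langle\chi_I,w\rangle.\tag{9}$$

*The perturbations.* Let $\sigma_j=\sum_{|I|\ge2^j}\theta_I\chi_I$, with $\sigma_{J+1}=0$. On a window $I$ of length $2^j$, set
$$\beta_I=\min\{1,\sigma_j\}-\min\{1,\sigma_{j+1}\},\qquad\varepsilon_I=\big(-\beta_I,\ (1-\theta_I)\chi_I\big).$$
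Telescoping gives $z_*+\sum_I\varepsilon_I(t)=(a_t,b_t)$. Since $0\le\beta_I\le\theta_I\chi_I$, we have $|\varepsilon_I|\le\chi_I$. Together with $p_u\le|\zeta_u|$, this gives (P2).

If $p_t>0$, then $\sigma_1(t)<1$, so $\beta_I(t)=\theta_I\chi_I(t)$. Thus (P3) is exactly (9).

For $t,t'\in I\subset I'$, we have $|\chi_{I'}(t)-\chi_{I'}(t')|\le2V(t,t')/|I'|$. Hence $\sigma_j$, $\sigma_{j+1}$ and $\chi_I$ change by at most $4$, $2$ and $2$ times $V(t,t')/|I|$, respectively. This proves (P1).

*The descent bound.* Restrict all sums to $B$, and put $P=\sum_tp_t$ and $Q=\sum_tp_t^2$. Summing (P3) over $I\subset B$ gives $\sum_t\eta_t(a_t^2+b_t^2)=P$, the equality in (8). Consequently,
$$\sum_I\langle\chi_I,p\rangle=\sum_tp_t\big(\sigma_1(t)+b_t\big)\le P+\sum_t\eta_ta_tb_t\le\tfrac32P.\tag{10}$$

On $I=[l,l']$, the function $\chi_I$ equals $v$ except on an initial and a final segment of steps. Their $p$-masses are at most $v|I|+\max_{l\le t<l'}p_t$ and $v|I|$, respectively. So
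$$\langle\chi_I,p\rangle\ge v\Big(p[l,l')-2v|I|-\max_{l\le t<l'}p_t\Big).$$
By Cauchy–Schwarz, the maxima over the windows of length $2^j$ sum to at most $\sqrt{2^{-j}|B|Q}$. Summing over $j$ and using $vJ=3$ gives
$$\sum_I\langle\chi_I,p\rangle\ge3P-6v|B|-\tfrac52v\sqrt{|B|Q}.$$
With (10), this yields
$$P\le4v|B|+\tfrac53v\sqrt{|B|Q}\le6v|B|+Q/2.$$
Since $Q\le\sum_t\eta_t^2|z_t|^2$, (8) follows. ∎

### A.3. From Planar Systems to Smooth Losses

We may assume $m=n$, by letting the loss ignore any further rows. Let $K$ be block diagonal with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For $z=(a,b)$, write $[z]=aI_n+bK$. Since $K$ is skew-symmetric and orthogonal, every symmetric matrix $M$ satisfies
$$\langle[z'],[z]M\rangle=\langle[z'],M[z]\rangle=\langle z,z'\rangle\operatorname{tr}M.\tag{11}$$

We call values $h_X$ and gradients $G_X$, prescribed at points $X$, *$\kappa$-compatible* if all pairs satisfy
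$$\|G_X-G_Y\|\le\kappa\|X-Y\|,\qquad|h_Y-h_X-\langle G_X,Y-X\rangle|\le\kappa\|X-Y\|^2.$$

**Lemma A.3.** Take a planar system and any rank-$r$ orthogonal projections $P_t$. Let $W_0=0$ and $W_{t+1}=W_t-D_t$, where each $D_t$ is $[\zeta_t]P_t$ or $P_t[\zeta_t]$. Put $R=\sqrt{r2^J}$. There are $C$-compatible values $\psi_t$ and gradients $E_t$ at the points $W_t$ such that $G_t=[z_*]+E_t$ satisfies
$$G_tP_t=[z_t]P_t,\qquad P_tG_t=P_t[z_t],\qquad\langle[z_*],W_t\rangle+\psi_t=-r\sum_{u<t}\eta_u|z_u|^2.\tag{12}$$
Moreover, $\|E_t\|\le CR$. If all $|\zeta_t|\le4$, then $|\psi_t|\le CR^2$. Finally, for $t<t'$,
$$\|W_t-W_{t'}\|^2\ge\frac r2\sum_{t\le u<t'}|\zeta_u|^2.\tag{13}$$

*Proof.* *Distances.* The contraction $X\mapsto(X+KXK^\top)/2$ sends $D_u$ to $[\zeta_u]\bar P_u$, where $\bar P_u=(P_u+KP_uK^\top)/2$. The matrix $\bar P_u$ is positive semidefinite and commutes with $K$. It has trace $r$ and rank at most $2r$, so $\|\bar P_u\|^2\ge r/2$.

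Since $K\bar P_u$ is skew-symmetric and the $\zeta_u$ lie in one quadrant,
$$\langle[\zeta_u]\bar P_u,[\zeta_{u'}]\bar P_{u'}\rangle=\langle\zeta_u,\zeta_{u'}\rangle\operatorname{tr}(\bar P_u\bar P_{u'})\ge0.$$
Dropping the cross terms proves (13).

*The data.* Let $\Pi_I$ project onto the span of the ranges of $P_u$ and $KP_u$, over the steps $u$ of $I$. It commutes with $K$ and has rank at most $2r|I|$. Define
$$E_I(t)=[\varepsilon_I(t)]\Pi_I,\qquad\psi_I(t)=-r\sum_{u<t}\langle\varepsilon_I(u),\zeta_u\rangle.$$
Let $E_t$ and $\psi_t$ be their sums over $I$. By (P2) and (P3), both $E_I$ and $\psi_I$ vanish outside $I$ and at its endpoints.

For each step $u$ of $I$, we have $\Pi_IP_u=P_u\Pi_I=P_u$. With (11), this gives (12) and
$$\langle E_I(t),D_u\rangle=r\langle\varepsilon_I(t),\zeta_u\rangle.\tag{14}$$
Also, $\|E_I(t)\|\le\sqrt{2r|I|}\,|\varepsilon_I(t)|$. If all $|\zeta_u|\le4$, then $|\psi_I(t)|\le40r|I|$. Summing over lengths gives the stated size bounds.

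*Compatibility.* Fix distinct times $t,t'$, and let $\delta^2$ be the sum of $|\zeta_u|^2$ over the steps between them. By (13), $\sqrt r\,\delta\le\sqrt2\|W_t-W_{t'}\|$.

First suppose that $I$ contains both times. We have $V(t,t')\le\sqrt{|t-t'|}\,\delta$, so (P1) gives
$$\|E_I(t)-E_I(t')\|\le C\sqrt{|t-t'|/|I|}\ \sqrt r\,\delta.$$
By (14), the Taylor remainder $\psi_I(t')-\psi_I(t)-\langle E_I(t),W_{t'}-W_t\rangle$ has absolute value
$$r\Big|\sum_u\langle\varepsilon_I(u)-\varepsilon_I(t),\zeta_u\rangle\Big|\le\frac{10rV(t,t')^2}{|I|}\le10\,\frac{|t-t'|}{|I|}\,r\delta^2,$$
where $u$ runs over the steps between the two times. Since $|I|\ge|t-t'|$, these bounds sum geometrically to $C\sqrt r\delta$ and $Cr\delta^2$.

Now suppose that $I$ contains just one of the times, say $\tau$. Let $e$ be the endpoint of $I$ facing the other time. Every $u$ between $\tau$ and $e$ has $V(u,e)\le\sqrt{|I|}\,\delta$. By (P2),
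$$\sqrt{|I|}\,|\varepsilon_I(u)|\le10\rho_I,\qquad\rho_I=\min\Big\{v\sqrt{|I|},\ \frac{\delta^2}{v\sqrt{|I|}}\Big\}.$$
Hence $\|E_I(\tau)\|\le C\sqrt r\rho_I$ and $|\psi_I(\tau)|=|\psi_I(\tau)-\psi_I(e)|\le Cr\rho_I\delta$. Both vanish at the other time.

The $\rho_I$ decay geometrically on both sides of $|I|=\delta^2/v^2$, so $\sum_I\rho_I\le C\delta$. These windows therefore contribute at most $C\|W_t-W_{t'}\|$ to the gradient difference, and at most $C\|W_t-W_{t'}\|^2$ to the remainder. ∎

We use the extension theorem of Wells (1973) and Le Gruyer (2009). It states that data on an arbitrary subset of a Hilbert space extend to an $M$-smooth function if all pairs satisfy
$$h_Y-h_X-\tfrac12\langle G_X+G_Y,Y-X\rangle\le\tfrac M4\|X-Y\|^2-\tfrac1{4M}\|G_X-G_Y\|^2.$$
For $\kappa$-compatible data, the left side is at most $\kappa\|X-Y\|^2$, so $M=5\kappa$ suffices.

**Lemma A.4.** Suppose that $C$-compatible data at finitely many points satisfy $|h_X|\le C\rho^2$ and $\|G_X\|\le C\rho$. Then they have a $C'$-smooth extension $h$ that vanishes, with its gradient, at distance at least $\rho$ from all these points. Moreover, $|h|\le C'\rho^2$ and $\|\nabla h\|\le C'\rho$ everywhere. Here $C'$ depends only on $C$.

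*Proof.* Prescribe value and gradient zero at every point at distance at least $\rho$ from the given ones. The enlarged data are $2C$-compatible, so they extend. Every remaining point is within $\rho$ of a given point, where smoothness gives the two bounds. ∎

### A.4. Proofs of the Lower Bounds

**Normalization.** We construct $C_1$-smooth functions $h$, with $C_1\ge1$ absolute, and take
$$f(W)=\frac{\gamma^2}{\lambda}\,h\Big(\frac{\lambda(W-W_0)}{\gamma}\Big),\qquad\lambda=L/C_1.\tag{15}$$
Then $f$ is $L$-smooth and $\nabla f=\gamma\nabla h$. Once $\gamma$ is fixed, a deterministic rule for $f$ becomes one for $h$, started at $0$, with rates $\lambda\eta_t$. From now on $\eta_t$ denotes the rescaled rate. Except in Theorem 3.6(c), it is at most $1$. The number $\gamma$, and the number $H$ below, will depend only on the problem parameters.

Let $C_0\ge12$ be a sufficiently large absolute constant. If $s\ge8C_0r$, set $J=\lfloor\log_2(s/(C_0r))\rfloor$. Then $J\ge3$ and $R^2\le s/C_0$. Otherwise, set $J=1$ and use only the trivial system. In both cases $J\asymp\Lambda$.

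**The hard loss.** Fix $H\ge2n$. Suppose that a planar system has $z_*=(1,d)$ with $0\le d\le1$, and satisfies
$$|\zeta_t|\le4,\qquad r\sum_t\langle z_*,\zeta_t\rangle\le H.\tag{16}$$
Suppose also that its rates are those chosen by the rule when it observes the losses and sketch norms
$$h_t=\tfrac52H-r\sum_{u<t}\eta_u|z_u|^2\qquad\text{and}\qquad\sqrt r\,|z_t|.\tag{17}$$

Run the rule, answering round $t$ with the loss $h_t$ and the sketch of $[z_t]$. This sketch has norm $\sqrt r|z_t|$ whichever subspace is chosen, so the rule uses the rates $\eta_t$. The run determines all $P_t$ and $W_t$.

Apply Lemma A.3, and then Lemma A.4 with $\rho=R$, to obtain a smooth function $\psi$. For the trivial system, take $\psi=0$. If $C_0$ is large enough, then everywhere
$$\|\nabla\psi\|\le\sqrt s/4\le\sqrt n/4,\qquad|\psi|\le n/4.$$

Define $\Phi$ by $\Phi(-3)=0$ and
$$\Phi'(x)=\begin{cases}x+3,&x\le-2,\\1,&-2\le x\le1,\\x,&x\ge1.\end{cases}$$
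Set
$$x(W)=\langle[z_*],W\rangle/H,\qquad h(W)=H\Phi(x(W))+\psi(W).$$
Since $\|[z_*]\|^2\le2n\le H$, the function $h$ is $C_1$-smooth.

By (16), $x(W_t)\in[-1,0]$. The support of $\psi$ lies within distance $\sqrt n$ of the iterates, and hence in the slab $-2\le x\le1$. On this slab $\Phi(x)=x+5/2$. By (12), $h$ reproduces every answer given to the rule. Thus $(W_t)$ is the rule's actual trajectory on $h$.

On the slab, $\nabla h=[z_*]+\nabla\psi$, so $\|\nabla h\|\ge\frac34\|[z_*]\|$ and $H/4\le h\le15H/4$. Off the slab, $\psi=0$ and $0\le\Phi\le\frac72(\Phi')^2$. It follows that
$$\inf h=0,\qquad h(0)=\tfrac52H,\qquad\|\nabla h\|^2\ge\frac n{8H}\,h\ \text{ everywhere}.\tag{18}$$
At every iterate,
$$\|\nabla h(W_t)\|^2\ge n/2,\qquad h(W_t)\ge\tfrac54H.\tag{19}$$

It remains to check Assumption 3.2. For the trivial system, $\nabla h$ is a multiple of $I_n$, so the assumption holds. Otherwise $s\ge8$. Off the slab, $\nabla h$ is a multiple of $[z_*]$, whose rows are 2-sparse. On the slab,
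$$\|\nabla h\|_{1,2}\le\sqrt2\,\|[z_*]\|+\sqrt n\,\|\nabla\psi\|\le\tfrac43\big(\sqrt2+\sqrt s/4\big)\|\nabla h\|\le\sqrt s\,\|\nabla h\|.$$

Taking $\gamma^2=2\lambda\Delta/(5H)$ in (15) makes the initial gap equal to $\Delta$. By (19),
$$\mathcal R\ge cL\Delta\,n/H.\tag{20}$$

**Proof of the lower bound in Proposition 3.4.** Take $z_*=(1,0)$, $\psi=0$ and $H=2n+rT$. This loss does not depend on the rule. Whatever subspace is used, each round lowers $x$ by $r\eta_t/H\le r/H$. So (19) and (20) hold. ∎

**Proof of Theorems 3.6(a) and 3.9(b).** We claim that the construction works for every
$$H\ge2n+36rT/J.\tag{21}$$
For $J=1$, the trivial system satisfies (16).

For $J\ge3$, append rounds with rate zero until the horizon $T'<T+2^J$ is a multiple of $2^J$. By Definition 3.3 and induction on $t$, (17) makes each $\eta_t$ a continuous function of $z_0,\dots,z_t$. Apply Lemma A.2. Since $\eta_t\le1$, we have $|\zeta_t|\le\sqrt{10}$, and (8) gives
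$$r\sum_t\langle z_*,\zeta_t\rangle\le12vrT'\le36rT/J+n.$$
This proves (16), and hence the claim.

Equality in (21), combined with (20), proves Theorem 3.6(a).

For Theorem 3.9(b), take $H=\lambda n/(16\mu)$. By (18), $f$ satisfies the PL-condition with constant $\mu$. Condition (21) holds when $L/\mu\ge C$ and $T\le cN\Lambda L/\mu$. By (18) and (19), at least half of the initial gap remains at every iterate. ∎

**Proof of Theorem 3.6(b).** The trivial system allows $H=2n+r\eta T$. By (20), this gives the term $1/(L\eta)$ in the original units. That suffices if $J=1$ or $\eta<1/J$.

Otherwise, let $v=1/J$, $d=v/\eta\le1$ and $z_*=(1,d)$. On every window $I=[l,l+2^j]$, put
$$\varepsilon_I(t)=\Big(-v\sin^2\frac{\pi(t-l)}{2^j},\ 0\Big).$$
Consecutive windows of one length overlap by half, so their perturbations sum to $(-v,0)$. Therefore $z_t=(0,d)$, $\zeta_t=(0,v)$ and $V(t,t')=v|t-t'|$.

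Properties (P1) and (P2) follow because $\sin^2$ is 1-Lipschitz, $\sin^2x\le x^2$, and $\pi^2<10$. Property (P3) holds term by term.

Here $\langle z_*,\zeta_t\rangle=1/(\eta J^2)$, so we may take $H=2n+rT/(\eta J^2)$. By (20), this gives the term $L\eta\Lambda^2$ in the original units. The larger of the two bounds proves the claim. ∎

**Proof of Theorem 3.6(c).** Let $s=n$, and allow unbounded rates. By (13), the loss can recover the squared length of each step without any change to the prescribed gradients. This is the phenomenon in Whitney's (1935) example. Accordingly, replace the losses in (17) by
$$h_0=0,\qquad h_{t+1}=\min\{0,\ h_t-r(\eta_t-\eta_t^2)|z_t|^2\}.$$
The rates are again continuous in $(z_t)$. Take the system of Lemma A.2, padded as before, or the trivial system if $J=1$. Run the rule with these answers and apply Lemma A.3.

The recursion can be written as
$$h_t=-r\sum_{u<t}\big(\eta_u|z_u|^2-q_u\big),\qquad0\le q_u\le|\zeta_u|^2.$$
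By (13), the term $r\sum_{u<t}q_u$ changes by at most $2\|W_t-W_{t'}\|^2$ between times $t$ and $t'$. Together with (12), this shows that the values $h_t$ and gradients $G_t$ are $C$-compatible. For large $C_0$, we also have $\frac34\sqrt n\le\|G_t\|\le\frac54\sqrt n$.

Solving the recursion gives
$$-h_t=\max_{t'\le t}\ r\sum_{t'\le u<t}(\eta_u-\eta_u^2)|z_u|^2.$$
Each summand is at most $5/2$. If $J\ge3$, the interval consists of complete blocks, controlled by (8), and at most $2^{J+1}$ further steps. For either choice of $J$, therefore, $|h_t|\le CH$ with $H=n+rT/J$.

Lemma A.4 with $\rho=\sqrt H$ gives a $C_1$-smooth function $h$ that reproduces the run and has $h(0)-\inf h\le C_2H$, with $C_2$ absolute. Taking $\gamma^2=\lambda\Delta/(C_2H)$ in (15) yields
$$\mathcal R\ge cL\Delta\,\frac{n}{n+rT/J}\ge cL\Delta\min\{1,N\Lambda/T\}.\qquad∎$$
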